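\documentclass[11pt]{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{listings}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\softO}{\widetilde{O}}
\renewcommand{\lstlistingname}{Algorithm}

\begin{document}

\title{Exact sampling of generic Determinantal Point Processes from integer
data in near matrix multiplication time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite Determinantal Point Process (DPP), Hermitian or not, can be sampled by
an $LU$ factorization whose pivots are modified at random~\cite{Poulson}. In
floating-point arithmetic, rounding can corrupt the sample. In rational
arithmetic the sample is exact, but on a ground set of size $n$ the numbers
become $n$ times longer, and the cost rises by the same factor.

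We show that this factor can be removed. Let $\omega>2$ be any valid exponent
for matrix multiplication. If a marginal kernel, or an L-ensemble kernel,
consists of $b$-bit Gaussian integers over a common $b$-bit denominator, then an
exact sample and its exact likelihood can be computed in $\softO(n^\omega b)$
expected bit operations. Nothing is assumed about symmetry or conditioning. We
also give low-rank and sparse-direct versions.

The underlying result is that all pivots of Gaussian elimination on a $b$-bit
integer matrix, up to the first breakdown, can be found exactly within the same
bound, even if a $b$-bit diagonal shift is chosen after each pivot is seen.
By-products include Las Vegas algorithms for the inertia of a symmetric integer
matrix in $\softO(n^\omega b)$ bit operations, for the inverse of any nonsingular
integer matrix in $\softO(n^3b)$, and for the number of perfect matchings of a
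bounded-degree planar graph in $n^{(\omega+1)/2+o(1)}$.
\end{abstract}

\section{Introduction}
Determinantal Point Processes originate in Macchi's work on
fermions~\cite{Macchi}. Finite examples include uniform spanning
trees~\cite{BurtonPemantle}, domino tilings~\cite{Kenyon}, and the models of
diverse subsets used in machine learning~\cite{KuleszaTaskar}. The kernels of
tilings are generally not Hermitian, and neither are those of learned models in
which items may attract one another~\cite{Gartrell}.

\begin{definition}
A random subset $\mathbf{Y}$ of $[n]=\{0,\dots,n-1\}$ is a {\bf Determinantal
Point Process} with {\bf marginal kernel} $K\in\mathbb{C}^{n\times n}$, written
$\mathbf{Y}\sim\mathrm{DPP}(K)$, if $\mathbb{P}[S\subseteq\mathbf{Y}]=\det K_S$
for all $S\subseteq[n]$. Here $K_{S,T}$ is the submatrix with rows $S$ and
columns $T$, and $K_S=K_{S,S}$.
\end{definition}

The spectral sampler of \cite{HKPV} needs a Hermitian kernel.
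Poulson~\cite{Poulson}, building on the sequential approach of \cite{Launay},
gave a sampler for every marginal kernel. It is an instance of the following
procedure.

\begin{definition}
{\bf Shifted elimination} on a matrix $X$ of order $n$ visits $j=0,\dots,n-1$ in
turn. At step $j$ it reports the {\bf pivot}
\[
 p_j=X_j-X_{j,[j]}\,(X_{[j]}-Q_{[j]})^{-1}X_{[j],j},
 \qquad Q=\mathrm{diag}(q_0,q_1,\dots),
\]
to a caller, who either stops the procedure or replies with an integer
{\bf shift} $q_j\ne p_j$.
\end{definition}

The inverse always exists, because
$\det(X_{[j]}-Q_{[j]})=\prod_{i<j}(p_i-q_i)$. With zero shifts, the $p_j$ are
the pivots of the usual $LU$ factorization.

\begin{theorem}[Theorem 2 of \cite{Poulson}]\label{thm:poulson}
Run shifted elimination on a marginal kernel $K$, replying $q_j=0$ with
probability $p_j$ and $q_j=1$ otherwise. Then $\{j:q_j=0\}\sim\mathrm{DPP}(K)$.
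Each $p_j$ is the inclusion probability of $j$ given the earlier decisions, and
the likelihood of the sample is $\prod_j|p_j-q_j|$.
\end{theorem}

In arithmetic operations, then, sampling costs no more than factoring. This
leaves open how long the numbers must be. The experiments of \cite{Poulson} show
that the question matters: in single precision, samples for Aztec diamonds of
order above about 60 were not even valid tilings.

One can avoid rounding by computing with rationals. If the input entries have
$b$ bits, the intermediate entries are ratios of minors and have about $nb$
bits~\cite{Edmonds,Bareiss}. Up to logarithms, the cost is then $n^4b$ bit
operations, or $n^{\omega+1}b$ with fast matrix
multiplication~\cite{BunchHopcroft}. We know of no better published bound for
exact sampling from a general kernel. The faster samplers in the literature,
such as \cite{Derezinski,Barthelme,Han}, require symmetry or low rank and are
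analyzed in arithmetic operations. There is also a natural barrier at $n^3b$,
which is the number of bits in a single explicit Schur complement.

Our main result is that exact sampling costs only a polylogarithmic number of
products of matrices with the dimension and entry length of the input. The table
lists expected bit costs, without logarithmic factors, for kernels given by
$b$-bit integer or Gaussian integer data.
\begin{center}
\begin{tabular}{l|l|l}
Kernel & Explicit rationals & This article\\ \hline
$K=M/q$ & $n^{\omega+1}b$ & $n^\omega b$\\
$K=L(I+L)^{-1}$, $L=M/q$ & $n^{\omega+1}b$ & $n^\omega b$\\
$K=CA^{-1}B$, $A$ of order $k\le n$ & $nk^{\omega}b$ & $nk^{\omega-1}b$\\
$K=M/q$, planar sparsity pattern & $n^{1+\omega/2}b$ &
$n^{(1+\omega)/2+o(1)}b$
\end{tabular}
\end{center}
The first three rows are Theorem~\ref{thm:sampling}, and the last follows from
Theorem~\ref{thm:sparse}. The gain does not depend on fast multiplication. For
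$\omega=3$, the exact dense sampler matches the operation count of the
floating-point one up to logarithms.

These bounds come from a worst-case result on shifted elimination
(Theorem~\ref{thm:elimination}), which appears to be new even for zero shifts.
Storjohann~\cite{Storjohann05} showed that one integer determinant can be
computed in $\softO(n^\omega b)$ bit operations. We obtain all $n$ pivots in that
time, each one before the next shift is known.

The main tool is a formula for the inverse of an integer matrix as a sum of
rank-one terms, of which few are long and most are short. The closest earlier
result is the {\em outer product adjoint formula} of
Storjohann~\cite{Storjohann15}, which Birmpilis, Labahn and
Storjohann~\cite{BLS} showed how to compute in matrix multiplication time. It
describes the inverse only modulo integer matrices. For ill-conditioned input,
the missing integer part can itself have about $n^3b$ bits, and the inversion
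bound $\softO(n^3(b+\log\kappa))$ of \cite{Storjohann15} accordingly involves the
condition number $\kappa$. We show that the integer part also has a short
expansion, which can be found and certified quickly.

The complete formula lets us store any small piece of a Schur complement as a
small linear system with longer entries. Trading dimension for length in this
way is familiar for polynomial matrices~\cite{JeannerodVillard,ZLS}, where it is
done with minimal kernel bases. Our integer construction needs no lattice
reduction.

\section{Prototype elimination on integer realizations}
Fix $\omega\in(2,3]$ such that matrices of order $n$ over any commutative ring
can be multiplied in $O(n^\omega)$ ring operations; $\omega=2.38$ is one valid
choice~\cite{CW}. We count bit operations and assume a source of fair bits. The
notation $\softO$ hides a power, depending on $\omega$, of the logarithm of the
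dimensions and entry lengths. We use the standard nearly linear algorithms for
integer products, division and gcds~\cite{GG}. In particular, fractions of total
length $w$ can be added or multiplied along a balanced tree in time $\softO(w)$.
All randomized subroutines are Las Vegas: their answers are always correct, and
the stated costs are expectations.

An integer array has {\em length} at most $\beta$, an integer $\geq 1$, if its
entries are less than $2^\beta$ in absolute value. For Gaussian integers this
refers to the real and imaginary parts. We write $\|\cdot\|$ for the spectral
norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_1\ge\sigma_2\ge\cdots$
for singular values, continued by zeros.

\begin{definition}
A {\bf realization} of a square matrix $X$ is a triple $(A,B,C)$ of Gaussian
integer matrices with $A$ nonsingular and $X=CA^{-1}B$. Its {\bf size} is the
largest dimension of the three matrices, and its {\bf length} is their largest
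length.
\end{definition}

The matrix $M/q$ is realized by $(qI,M,I)$. The marginal kernel $L(I+L)^{-1}$ of
an L-ensemble with $L=M/q$ is realized by $(qI+M,I,M)$. The orthogonal projection
onto the span of the independent columns of an integer matrix $V$ is realized by
$(V^HV,V^H,V)$. Realizations are added by placing the matrices $A$ along a block
diagonal and concatenating the others. Taking a Schur complement is equally
cheap.

\begin{prop}[Bordering]\label{prop:border}
Let $(A,B,C)$ realize $X$, let $S,T$ be disjoint index sets, and let $Q_S$ be an
integer diagonal matrix with $X_S-Q_S$ nonsingular. Then
$X_T-X_{T,S}(X_S-Q_S)^{-1}X_{S,T}$ is realized by
\[
 A'=\begin{pmatrix}A&B_{:,S}\\ C_{S,:}&Q_S\end{pmatrix},\qquad
 B'=\begin{pmatrix}B_{:,T}\\0\end{pmatrix},\qquad
 C'=\begin{pmatrix}C_{T,:}&0\end{pmatrix}.
\]
\end{prop}
\begin{proof}
The Schur complement of $A$ in $A'$ is $Q_S-X_S$. So $A'$ is nonsingular, and the
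leading block of its inverse is
$A^{-1}+A^{-1}B_{:,S}(Q_S-X_S)^{-1}C_{S,:}A^{-1}$. Multiply this by $C_{T,:}$ on
the left and $B_{:,T}$ on the right.
\end{proof}

Algorithm~\ref{alg:main} performs shifted elimination without forming any Schur
complement explicitly. It is correct because eliminating two sets in succession
is the same as eliminating their union. The routine \texttt{compress} replaces a
realization by a smaller realization of the same matrix.

\begin{lstlisting}[float=ht, frame=single, mathescape=true, numbers=left,
  basicstyle=\small\ttfamily, label={alg:main},
  caption={Shifted elimination on a realization of a matrix of order at most
  $m$, where $m$ is a power of the branching number $D$.}]
eliminate($A, B, C, m$):
  if $m = 1$:
    report the pivot $CA^{-1}B$, record the shift, return
  $S := \emptyset$
  for $T$ in at most $D$ consecutive blocks, $|T| \le m/D$:
    $(A',B',C')$ := border($A, B, C, S, T$)
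    eliminate(compress($A',B',C',m/D$), $m/D$)
    $S := S \cup T$
\end{lstlisting}

Suppose that compression can divide the size by $D$ while multiplying the length
by about $D$. The $D$ recursive calls then cost about
$D\cdot D^{-\omega}\cdot D=D^{2-\omega}$ times as much as their parent, so the
work decreases geometrically with depth. The next two sections construct such a
compression.

\section{Outer-product expansions of an integer inverse}
In this section all matrices are real. Let $A\in\mathbb{Z}^{N\times N}$ be
nonsingular of length at most $\beta$, where $\beta\ge\ell:=\log_2(2N)$.

\begin{definition}
An {\bf expansion} is a sum $\sum_a u_av_a^T/s_a$ with integer vectors $u_a,v_a$
and positive integers $s_a$. The length of a term is the largest of the lengths
of $u_a$, $v_a$ and $s_a$. The {\bf weight} is the sum of the lengths of the
terms. An expansion in dimension at most $N$ is {\bf short} if it has $O(N\ell)$
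terms and weight $O(N\beta\ell^2)$.
\end{definition}

Passing to a submatrix never increases the weight, and this is what will make
compression possible. We want a short expansion of $A^{-1}$. The fractional part
is supplied by the following published result.

\begin{theorem}[Outer product adjoint formula \cite{Storjohann15,BLS}]
\label{thm:bls}
Let $s_1\ge\dots\ge s_N$ be the invariant factors of $A$, so that
$s_{i+1}\mid s_i$ and $\prod_is_i=|\det A|$. A Las Vegas algorithm with cost
$\softO(N^\omega\beta)$ computes them, together with integer vectors $u_i,v_i$
with entries in $[0,s_i)$, such that
\begin{equation}\label{eq:Z}
 Z=A^{-1}-\sum_{i=1}^N u_iv_i^T/s_i
\end{equation}
is an integer matrix.
\end{theorem}

The entries of $Z$ may be too long to write down. Modulo a prime power, however,
$Z$ can be applied to a block of vectors quickly. Let $\pi$ be the least prime
not dividing $\det A$. Since $\log|\det A|=O(N\beta)$, we have $\pi=O(N\beta)$,
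and a remainder tree finds $\pi$ in time $\softO(N\beta)$.

\begin{prop}\label{prop:arith}
Let $\mu$ be a power of $\pi$ with $L$ bits, where $\beta\le L=O(N\beta)$. Let
$\Phi$ be an $N\times r$ matrix modulo $\mu$, where $rL=O(N\beta\ell)$. Each of
the following takes $\softO(N^\omega\beta)$ bit operations:
\begin{enumerate}
\item[(a)] computing $A^{-1}\Phi \bmod\mu$;
\item[(b)] applying a short expansion with denominators prime to $\pi$ to $\Phi$,
modulo $\mu$;
\item[(c)] deciding, deterministically, whether a short expansion equals zero.
\end{enumerate}
\end{prop}
\begin{proof}
Call an integer matrix {\em plain} if its dimensions are $\softO(N)$ and its
length is $O(\beta)$. Cutting the entries of $r$ columns of length $L$ into
$\beta$-bit digits gives $\softO(N)$ columns of length $\beta$. Hence a plain
matrix can be applied to such a block in time $\softO(N^\omega\beta)$.

(a) We recall the double-plus-one lifting of \cite{Pauderis}. Let $x$ be the
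least power of $\pi$ with $x\ge4N^22^\beta$. Compute $G_1=A^{-1}\bmod x$ by
inversion modulo $\pi$ and Newton iteration, and put $R_1=(I-AG_1)/x$. Given
$AG_k=I-x^kR_k$, define
\begin{gather*}
 M_k=G_1R_k^2\bmod x,\qquad R_{2k+1}=(R_k^2-AM_k)/x,\\
 G_{2k+1}=G_k(I+x^kR_k)+x^{2k}M_k.
\end{gather*}
Then $R_{2k+1}$ is integral and $AG_{2k+1}=I-x^{2k+1}R_{2k+1}$. By induction the
entries of each $R_k$ are at most $2N2^\beta$ in absolute value. We store only
the plain matrices $G_1$, $R_k$ and $M_k$. After $O(\ell)$ steps $\mu$ divides
$x^k$, and the last formula evaluates $G_k\Phi\bmod\mu$ with $O(\ell)$
applications of plain matrices.

(b) Cut every $u_a$ and $v_a$ into signed $\beta$-bit digits. The matrices with
columns $u_a$ and $v_a$ become $\widehat UE$ and $\widehat VE'$, where
$\widehat U,\widehat V$ are plain and $E,E'$ have one nonzero entry, a power of
two, in each row. The expansion is
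$\widehat UE\,\mathrm{diag}(s_a)^{-1}E'^T\widehat V^T$. The three sparse factors
can be reduced modulo $\mu$ and applied in time
$\softO(NrL+N\beta)=\softO(N^2\beta)$.

(c) The squared Frobenius norm of the expansion is
\[
 \sum_{a,c}\frac{(u_a^Tu_c)(v_a^Tv_c)}{s_as_c}.
\]
The inner products are recovered from $\widehat U^T\widehat U$ and
$\widehat V^T\widehat V$ by recombining digits. The fractions have total length
$\softO(N^2\beta)$, so we can add them exactly.
\end{proof}

We also need approximate inverses at high precision. The next statement is the
logarithmic stability of recursive inversion~\cite{DDH}.

\begin{prop}\label{prop:spd}
Let $M$ be a symmetric integer matrix of order $r$ with spectrum in $[1,2^L]$,
where $L\ge\log_2(2r)$. Then $M^{-1}$ can be computed with error at most $2^{-L}$
in $\softO(r^\omega L)$ bit operations.
\end{prop}
\begin{proof}
Round all results symmetrically to $P$ fractional bits. Invert the leading half
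recursively, form its Schur complement, invert that recursively, and assemble
the block inverse. Principal submatrices and exact Schur complements of a
positive definite matrix have their spectra between its extreme eigenvalues.
While the inputs to the recursive calls have spectra in $[1/2,2^{L+1}]$, all
factors in these formulae have norm $2^{O(L)}$. The error at height $k$ of the
recursion then satisfies $e_k\le2^{O(L)}(e_{k-1}+2^{-P})$, and the error in the
Schur complement obeys the same bound. Some $P=O(L\log(2r))$ makes all of these
errors less than $2^{-L}/(4r)$. As the depth is at most $r$, this also keeps the
spectra in the stated interval.
\end{proof}

The central step removes an integer matrix of low rank so as to halve the length
of what remains. It combines a randomized range finder~\cite{HMT} with ridge
regression. The two factors are scaled to the same magnitude before they are
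rounded to integers.

\begin{prop}[Halving the length]\label{prop:halve}
Let $W\in\mathbb{Z}^{N\times N}$, $r\le N$ and $\lambda\ge1$ satisfy
$\|W\|\le\lambda^2$ and $\sigma_{r+1}(W)\le\lambda$. Let $\Omega$ be an
$N\times r$ matrix of independent uniform elements of $\{1,\dots,\theta\}$, where
$\theta$ is the power of two in $[2N^2,4N^2)$. Put
\[
 \Phi=W\Omega,\qquad \Gamma=(\Phi^T\Phi+\lambda^2I)^{-1}\Phi^TW.
\]
With probability at least $1-1/(2N)$, any integer matrices $U,V$ whose entries
are within $1$ of those of $\Phi/\lambda$ and $\lambda\Gamma$, respectively,
satisfy
\[
 \|W-UV\|\le(2N)^5\lambda .
\]
\end{prop}
\begin{proof}
Let the columns of $\Xi$ be the $r$ leading right singular vectors of $W$. Fix
all columns of $\Omega$ except the $i$-th. Choose a unit vector $y$ orthogonal to
the other columns of $\Xi^T\Omega$. The unit vector $\Xi y$ has an entry of
modulus at least $N^{-1/2}$. Given the rest of $\Omega$, at most one value of the
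corresponding entry of $\Omega_{:,i}$ yields
$|y^T\Xi^T\Omega_{:,i}|<1/(2\sqrt N)$.

Thus, except with probability $r/\theta\le1/(2N)$, every column of $\Xi^T\Omega$
lies at distance at least $1/(2\sqrt N)$ from the span of the others. These
distances are the reciprocals of the row norms of the inverse, so
$\Gamma_0=(\Xi^T\Omega)^{-1}\Xi^T$ has $\|\Gamma_0\|_F\le2N$.

Since $\Xi^T(I-\Omega\Gamma_0)=0$ and $\|\Omega\|\le4N^3$,
\[
 \|W-\Phi\Gamma_0\|_F=\|W(I-\Xi\Xi^T)(I-\Omega\Gamma_0)\|_F\le9N^4\lambda.
\]
The matrix $\Gamma$ minimizes $\|W-\Phi\Gamma\|_F^2+\lambda^2\|\Gamma\|_F^2$.
Comparison with $\Gamma_0$ gives $\|W-\Phi\Gamma\|\le10N^4\lambda$ and
$\|\Gamma\|\le10N^4$. The rounding errors in $U$ and $V$ have norm at most $N$,
and $\|\Phi/\lambda\|\le4N^3\lambda$. Therefore
\[
 \|W-UV\|\le10N^4\lambda+4N^4\lambda+10N^5\lambda+N^2\le(2N)^5\lambda.\qedhere
\]
\end{proof}

\begin{theorem}[Short expansion of the inverse]\label{thm:expansion}
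A short expansion of $A^{-1}$, whose denominators are totally ordered by
divisibility, can be computed in $\softO(N^\omega\beta)$ expected bit operations.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:bls}. It remains to expand the integer matrix $Z$ of
\eqref{eq:Z} with all denominators equal to one. Set $J=\lceil\log_2N\rceil$ and
$H=2^{J+1}\beta$, so that $2N\beta\le H\le4N\beta$.

{\em Decay of singular values.} We have $\|A\|\le2^{2\beta}$ and
$1\le|\det A|\le2^H$. For $k\le N$ it follows that $s_k\le2^{H/k}$, and that
\[
 \sigma_k(A^{-1})^k\le\prod_{i\le k}\sigma_i(A^{-1})
 =\frac{\prod_{i\le N-k}\sigma_i(A)}{|\det A|}\le2^H.
\]
The $i$-th term of the sum in \eqref{eq:Z} has norm at most $Ns_i$. Removing the
first $k-1$ of these terms, and the $k-1$ leading singular components of
$A^{-1}$, shows that
\begin{equation}\label{eq:decay}
 \sigma_{2k-1}(Z)\le(1+N^2)\,2^{H/k}\le2^{H/k+2\beta}.
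\end{equation}
This holds trivially for $k>N$ as well.

{\em Deflation.} Define
\[
 h_j=H/2^j,\qquad \lambda_j=2^{h_j/2+5\beta},\qquad
 r_j=\min\{N,(j+2)2^{j+1}\}.
\]
Starting from $Z_0=Z$, for $j=0,\dots,J-1$ we apply Proposition~\ref{prop:halve}
to $(Z_j,r_j,\lambda_j)$ with a fresh $\Omega$, obtain $U_j,V_j$, and define
$Z_{j+1}=Z_j-U_jV_j$. Every $Z_j$ is an integer matrix. We claim that, with
probability at least $1/2$,
\begin{equation}\label{eq:invariant}
 \|Z_j\|\le\lambda_j^2\qquad(0\le j\le J).
\end{equation}
The case $j=0$ is \eqref{eq:decay} with $k=1$. The rank of $Z-Z_j$ is at most
$\sum_{i<j}r_i\le j2^{j+1}$. So \eqref{eq:decay} with $k=2^{j+1}$ gives
$\sigma_{r_j+1}(Z_j)\le\lambda_j$. If \eqref{eq:invariant} holds for $j$, then
except with probability $1/(2N)$,
\[
 \|Z_{j+1}\|\le2^{5\beta}\lambda_j=\lambda_{j+1}^2.
\]
As $J\le N$, the claim follows.

At the end $\|Z_J\|\le2^{12\beta}$. We expand $Z_J$ by its columns and each
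$U_jV_j$ into $r_j$ outer products. Together with the terms of \eqref{eq:Z},
this gives at most $(J+2)N$ terms, of total weight
\[
 O\Big(H+\sum_{j<J}r_jh_j\Big)=O(N\beta\ell^2).
\]

{\em Cost.} For $j<J$ the matrix $Z_j$ is never formed. It is held as $A^{-1}$
minus a short expansion. Step $j$ needs only the products $\Phi=Z_j\Omega$ and
$Z_j^T\Phi$. Under \eqref{eq:invariant}, their entries are integers of modulus at
most $4N^3\lambda_j^4$. They are therefore determined by their residues modulo a
power of $\pi$ with $O(h_j)$ bits. Since $r_jh_j=O(N\beta\ell)$, parts (a) and
(b) of Proposition~\ref{prop:arith}, for $A$ and for $A^T$, compute them within
the budget.

Forming $U_j$ and $V_j$ from these products takes one use of
Proposition~\ref{prop:spd} and $O(N/r_j)$ matrix products of order $r_j$, with
entries of $\softO(h_j)$ bits. The cost is
$\softO(Nr_j^{\omega-1}h_j)=\softO(N^\omega\beta)$. Finally, $Z_J$ is recovered
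by applying it to the identity modulo a power of $\pi$ with $O(\beta)$ bits.

{\em Certification.} If \eqref{eq:invariant} fails, the residues may be misread.
The bounds on time and weight still hold, because the moduli are fixed in advance
and $\Phi^T\Phi+\lambda_j^2I\succeq I$ for any $\Phi$. To detect a failure, test
whether the candidate expansion satisfies
\[
 \sum_a(Au_a)v_a^T/s_a-I=0.
\]
The left side is a short expansion, computable by cutting the $u_a$ into digits,
so Proposition~\ref{prop:arith}(c) applies. We repeat until the test succeeds,
which takes at most two attempts on average.
\end{proof}

\section{Exact, dense, factorization-based DPP sampling}
An expansion can be turned back into a realization by spreading each long term
over several unknowns. This is a form of the partial linearization used in
\cite{BLS}.

\begin{theorem}[Compression]\label{thm:compress}
Let $X$ have order at most $m$ and a realization of size at most $N$ and length
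at most $\beta$, where $N\ge m$ and $\beta\ge\log_2(2N)$. In
$\softO(N^\omega\beta)$ expected bit operations, one can compute a realization of
$X$ of size at most $12m$ and length
\[
 O\big((N/m)\,\beta\log^2(2N)\big).
\]
\end{theorem}
\begin{proof}
Replacing each entry $x+iy$ by
$\left(\begin{smallmatrix}x&-y\\y&x\end{smallmatrix}\right)$ gives real
realizations, of size at most $2N$, of the real and imaginary parts of $X$. So it
is enough to compress a real realization $(A,B,C)$ to size $6m$.

The matrix $X$ is the $(3,2)$ block of the inverse of
\begin{equation}\label{eq:embed}
 \begin{pmatrix}A&-B&0\\0&I&0\\-C&0&I\end{pmatrix}.
\end{equation}
Apply Theorem~\ref{thm:expansion} to this matrix and restrict the vectors. We
get an expansion of $X$ with $\softO(N)$ terms and weight at most
$w=cN\beta\log^2(2N)$, for a constant $c\ge1$.

Fewer than $m$ terms are longer than $w/m$. The denominators of the other terms
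all divide the largest among them, say $s$. Those terms therefore add up to $M/s$
for an integer matrix $M$ of length $O(w/m)$. We compute $M$ with $\softO(N/m)$
matrix products of order $m$, at cost
$\softO(Nm^{\omega-2}w)=\softO(N^\omega\beta)$. Expanding $M/s$ by columns leaves
at most $2m$ terms in all, of weight $w'=O(w)$.

Let $\gamma=\lceil w'/m\rceil$ and $\tau=2^\gamma$. Write a term $uv^T/s$ in base
$\tau$, using as few signed digits as its length allows:
\[
 u=\sum_{i<k}\tau^iu^{(i)},\qquad v=\sum_{i<k}\tau^iv^{(i)},\qquad
 s=\sum_{i<k}\tau^is^{(i)}.
\]
For an input vector $x$, introduce unknowns $z_0,\dots,z_{k-1}$ and
$y_1,\dots,y_{k-1}$, set $y_0=y_k=0$, and impose the $2k-1$ equations
\begin{align*}
 s^{(i)}z_0+y_i-\tau y_{i+1}&=(v^{(i)})^Tx &&(0\le i<k),\\
 z_i-\tau z_{i-1}&=0 &&(0<i<k).
\end{align*}
Summing the first group with weights $\tau^i$ gives $sz_0=v^Tx$. When $x=0$, this
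forces all the $z_i$, and then all the $y_i$, to vanish, so the system is
nonsingular. In general,
\[
 \sum_{i<k}u^{(i)}z_i=uz_0=(uv^T/s)\,x.
\]
We have thus realized the term with fewer than $2k$ unknowns and length at most
$\gamma+1$. The digit counts $k$ of all terms sum to at most
$2m+w'/\gamma\le3m$. Adding the realizations completes the proof.
\end{proof}

\begin{theorem}[Exact shifted elimination]\label{thm:elimination}
Let $X$ be given by a realization of size at most $N$ and length at most $b$. For
any caller whose shifts have length at most $b$, shifted elimination on $X$ can
be carried out exactly in $\softO(N^\omega b)$ expected bit operations, not
counting the work of the caller.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:main} with the compression of
Theorem~\ref{thm:compress}. Start from the least power $m_0$ of $D$ with
$m_0\ge N$, and from the length bound $\beta_0=b+\lceil\log_2(26m_0)\rceil$.

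A call with parameter $m$ receives a realization of size at most $12m$.
Bordering raises the size to at most $13m$ and preserves the length bound.
Compression to size $12m/D$ multiplies that bound by at most $\Lambda D$, where
$\Lambda=O(\log^2(DN))$. We take $D$ to be a sufficiently large constant multiple
of $\log^{2/(\omega-2)}(2N)$, rounded up, so that
$\Lambda D^{2-\omega}\le1/2$.

At depth $t$ there are at most $D^t$ calls, with parameter $m_t=m_0/D^t$ and
length at most $\beta_t=(\Lambda D)^t\beta_0$. Since
$\beta_t\le m_0^2\beta_0$, the hidden logarithms are uniformly bounded. Apart
from its recursive calls, each call costs $D\cdot\softO(m_t^\omega\beta_t)$ in
expectation, whatever shifts were chosen earlier. This includes the calls with
$m_t=1$, which solve a system of bounded order and reduce the pivot to lowest
terms. Up to logarithms, the total is
\[
 D\sum_{t\ge0}D^tm_t^\omega\beta_t
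 =Dm_0^\omega\beta_0\sum_{t\ge0}(\Lambda D^{2-\omega})^t
 \le2D(DN)^\omega\beta_0=\softO(N^\omega b).\qedhere
\]
\end{proof}

\begin{theorem}[Exact DPP sampling]\label{thm:sampling}
Let $K=CA^{-1}B$ be a possibly non-Hermitian marginal kernel of order $n$, where
$A,B,C$ are Gaussian integer matrices of length at most $b$ and $A$ has order
$k$. An exact sample from $\mathrm{DPP}(K)$, and its exact likelihood, can be
computed in
\[
 \softO\big((n+k)\,k^{\omega-1}b\big)
\]
expected bit operations. In particular, the cost is $\softO(n^\omega b)$ for a
marginal or L-ensemble kernel $M/q$ with $M$ and $q$ of length at most $b$.
\end{theorem}
\begin{proof}
Use the caller of Theorem~\ref{thm:poulson}. It draws each Bernoulli variable
exactly by comparing fresh fair bits with the binary digits of $p_j$, and it
needs two digits on average. For $k\ge n$ we apply
Theorem~\ref{thm:elimination} directly.

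For $k<n$, process the indices in blocks $T$ of size at most $k$. Let $F$ and $E$
be the sets included and excluded so far. In the bordered matrix of
Proposition~\ref{prop:border}, the diagonal block belonging to $E$ is the
identity. Eliminating that block shows that the conditional kernel on $T$ is
\[
 \begin{pmatrix}C_{T,:}&0\end{pmatrix}
 \begin{pmatrix}A-B_{:,E}C_{E,:}&B_{:,F}\\C_{F,:}&0\end{pmatrix}^{-1}
 \begin{pmatrix}B_{:,T}\\0\end{pmatrix}.
\]
The decisions so far have positive probability. Hence $\det K_F>0$ and
$|F|\le\operatorname{rank}K\le k$. The displayed realization thus has size at most
$2k$ and length $O(b+\log n)$, and it is updated with one matrix product per
block. Apply Theorem~\ref{thm:elimination} to each of the $\lceil n/k\rceil$
blocks.

In both cases the total length of the pivots is within the time bound, so their
product, which gives the likelihood, can be formed within it too.
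\end{proof}

The same proof covers the greedy inference procedure of \cite{Poulson}, which
replies $q_j=0$ exactly when $p_j\ge1/2$.

Theorems~\ref{thm:expansion}--\ref{thm:elimination} do not assume that the matrix
is a kernel, and they improve some bounds in integer linear algebra. The best
previous route to the inertia that we know of goes through the characteristic
polynomial. For that problem, \cite{KaltofenVillard} obtains the exponent $3.2$
with classical multiplication and about $2.7$ with the fast algorithms then
available.

\begin{corollary}
Let $M$ be an integer matrix of order $n$ and length at most $b$.
\begin{enumerate}
\item[(a)] Its leading principal minors, up to the first one that vanishes, can
be computed in $\softO(n^\omega b)$ expected bit operations.
\item[(b)] If $M$ is symmetric, its numbers of positive, negative and zero
eigenvalues can be computed within the same bound.
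\item[(c)] If $M$ is nonsingular, all entries of $M^{-1}$ can be computed in
$\softO(n^3b)$ expected bit operations.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), use zero shifts and take running products of the pivots. For (c),
evaluate the expansion of Theorem~\ref{thm:expansion} entry by entry. Each entry
is a sum of fractions of total length $\softO(nb)$.

For (b), replace $M$ by $G^TMG$, where $G$ is unit lower-triangular with its free
entries drawn uniformly from a set of at least $4n^2$ integers of length
$O(\log 2n)$. For $k\le\operatorname{rank}M$, the form $M$ is nondegenerate on a
nonempty open set of $k$-dimensional subspaces. As the free entries range over
the reals, the spans of the first $k$ columns of $G$ are dense among such
subspaces. So the $k$-th leading minor of $G^TMG$ is a nonzero polynomial in
those entries, of degree at most $2k$. By the Schwartz--Zippel lemma, all these
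minors are nonzero with probability at least $1/2$.

Eliminate until the first zero pivot, and test whether the remaining Schur
complement vanishes. For this, apply Proposition~\ref{prop:border}, then
Theorem~\ref{thm:expansion} to \eqref{eq:embed}, and then
Proposition~\ref{prop:arith}(c). If it vanishes or is empty, the signs of the
pivots give the inertia by Sylvester's law. Otherwise draw a new $G$.
\end{proof}

\section{Exact sparse-direct DPP sampling}
The sparse sampler of \cite{Poulson} is a multifrontal method~\cite{DuffReid}.
With explicit rationals, each entry of a front is about as long as the subtree
below it is large. Storing fronts as realizations saves a factor of nearly the
order of the front.

\begin{definition}
A {\bf dissection} of a matrix $X$ is a partition of its indices into sets $F_v$,
one for each node of a rooted binary tree, such that $X_{i,j}\ne0$ only if $i$
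and $j$ belong to nodes on a common root-to-leaf path. Let $S_v$ be the union of
the sets in the subtree of $v$. Let $\partial_v$ be the set of other indices
joined to $S_v$ by a nonzero entry, in either direction. The {\bf width} is
$\max_v|F_v\cup\partial_v|$.
\end{definition}

\begin{theorem}[Exact sparse-direct elimination]\label{thm:sparse}
Let $X=M/q$, with $M$ and $q$ of length at most $b$, be given in sparse form with
a dissection of depth at most $h$ and width at most $f$. Put $N=2^hf$. In an
order determined by the dissection, shifted elimination with shifts of length at
most $b$ can be carried out exactly in
\[
 N^{1+o(1)}f^{\omega-1}\,\softO(b)
\]
expected bit operations. If $X$ is a marginal kernel, this also bounds the cost
of an exact sample and its likelihood.
\end{theorem}
\begin{proof}
Each compression loses a logarithmic factor, so we first make the tree shallower.
Let $t=\max\{1,\lceil\sqrt h\rceil\}$, and merge each node into its nearest
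ancestor, possibly itself, whose depth is divisible by $t$. The new tree has
depth $J\le h/t\le t$. Each node has at most $2^t$ children, with
$|F_v\cup\partial_v|\le2^tf$ and $|\partial_v|\le f$.

Process the new tree in postorder. Node $v$ returns a realization, of size at
most $12f$, of the update matrix
\[
 -X_{\partial_v,S_v}(X_{S_v}-Q_{S_v})^{-1}X_{S_v,\partial_v}.
\]
The front of $v$ is a matrix on $F_v\cup\partial_v$. It is the sum of the updates
from the children and of the entries of $X$ that have an index in $F_v$. No
previously eliminated index outside $S_v$ is joined to $S_v$. Hence the pivots of
the $F_v$ block of the front are the pivots of $X$ at those indices, and the
resulting Schur complement is the update matrix of $v$.

Adding realizations gives one for the front of size $O(2^tf)$. We eliminate its
$F_v$ block by Theorem~\ref{thm:elimination}, border by
Proposition~\ref{prop:border}, and apply Theorem~\ref{thm:compress} with $m=f$.
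This multiplies the length by at most $\Lambda2^t$, where
$\Lambda=O(\log^2(2N))$. The fronts at depth $j$ therefore have length
\[
 \beta_j=O\big((\Lambda2^t)^{J-j}(b+\log 2N)\big).
\]
There are at most $2^{tj}$ of them, and each costs
$\softO((2^tf)^\omega\beta_j)$. The total is
$2^h\Lambda^J2^{\omega t}f^\omega\softO(b)$, up to powers of $\log N$. Finally,
$\Lambda^J2^{\omega t}=N^{o(1)}$, because $J\le t=O(\sqrt{\log 2N})$.
\end{proof}

A planar graph on $n$ weighted vertices can be split into two parts, each of at
most half the weight, by deleting $O(\sqrt n)$ vertices~\cite{LiptonTarjan}.
Repeating this until the parts have $O(\sqrt n)$ vertices gives $f=O(\sqrt n)$
and $N=O(n)$. The exponent in Theorem~\ref{thm:sparse} is then $(\omega+1)/2$,
which is $1.69$ for $\omega=2.38$. For a grid in fixed dimension $d\ge2$ it is
$1+(\omega-1)(1-1/d)$.

The kernel of a domino tiling is dense, but it is built from the inverse of a
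sparse matrix, and the method extends to this case. Exact nested dissection has
bit cost $\softO(n^{1+\omega/2})$ for planar determinants~\cite{Yuster}. For
$\omega<3$, the next bound is subquadratic.

\begin{corollary}
The perfect matchings of a bounded-degree planar graph on $n$ vertices can be
counted exactly in $n^{(\omega+1)/2+o(1)}$ expected bit operations. If the graph
is bipartite and has a perfect matching, an exactly uniform one can be sampled
within the same bound.
\end{corollary}
\begin{proof}
Let $A$ be the skew-symmetric Kasteleyn matrix. Its entries are $0,\pm1$, it can
be found in nearly linear time, and its determinant is the square of the
count~\cite{Kasteleyn}. As in \cite{MuchaSankowski}, we pass to $X=A^TA$, which
only joins vertices at distance at most two.

To split a vertex set $S$ for $X$, take a planar separator of the graph induced
by $S$ and its neighbors, with all the weight on $S$, and enlarge the separator
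by its neighbors. As the degree is bounded, this removes $O(\sqrt{|S|})$
vertices. So $X$ has a dissection with $f=O(\sqrt n)$ and $N=O(n)$. Apply
Theorem~\ref{thm:sparse} with zero shifts. Since $X$ is positive semidefinite, a
zero pivot occurs exactly when the count is zero. Otherwise the product of the
pivots is the fourth power of the count.

For sampling we follow the recursion of Wilson~\cite{Wilson}. Write edges as
$e=(x,y)$ with $x$ black and $y$ white. By \cite{Kenyon}, a uniform perfect
matching is a DPP with kernel $K_{e,e'}=A_{x,y}(A^{-1})_{y,x'}$. Let $T$ be the
set of edges meeting a planar separator, and let $R$ be the set of vertices
within distance two of that separator. Both have size $O(\sqrt n)$. Since
$A^{-1}=X^{-1}A^T$, we have $K_T=C(X^{-1})_RB$ with $B,C$ having entries
$0,\pm1$.

Choose the dissection of $X$ so that $R$ is at the root. The proof of
Theorem~\ref{thm:sparse}, followed by Proposition~\ref{prop:border} at the root,
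realizes the Schur complement $\Sigma$ of $X$ onto $R$ by a triple $(A',B',C')$
whose size and length are both $n^{1/2+o(1)}$. Now $(X^{-1})_R=\Sigma^{-1}$, and
$-\Sigma^{-1}$ is the trailing block of the inverse of
$\left(\begin{smallmatrix}A'&B'\\C'&0\end{smallmatrix}\right)$. Thus $K_T$ has a
realization with the same bounds, and Theorem~\ref{thm:sampling} samples the
edges in $T$ at cost $n^{(\omega+1)/2+o(1)}$.

The sampled edges cover the separator. Deleting their endpoints leaves two
independent matching problems, each on at most $n/2$ vertices. Because
$(\omega+1)/2>1$, recursing on them preserves the bound.
\end{proof}

\section{Conclusions}
For kernels given by integer data, the factorization-based DPP sampler can be run
without error at nearly the bit cost of matrix multiplication. The reason is that
an integer matrix has few large invariant factors and few small singular values.
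Its inverse therefore has a short outer-product expansion, and any piece of a
Schur complement can be stored exactly as a small linear system.

These results are asymptotic. We have not implemented the algorithm, and its
logarithmic factors are large. The parameter $b$ is the full length of the
integer data, so floating-point input is charged for its range of exponents. The
elimination order is fixed in advance, which excludes dynamic rules such as the
maximum-entropy pivoting proposed in \cite{Poulson}. We prove no lower bound,
although the dense cost matches, up to logarithms, the best bound we know for the
likelihood of a single outcome.

Two questions seem especially natural. One is whether
Theorem~\ref{thm:elimination} has a deterministic counterpart. The other is
whether the same cost is attainable for DPPs conditioned on their cardinality,
whose conditional probabilities involve coefficients of characteristic
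polynomials.

\end{document}
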